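# Weak and strong values of stochastic control problems on stratified sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discounted control problem for a diffusion confined to a compact set with a locally conical stratification, such as a polyhedron or a network of segments. The data are continuous, and convex in the control. The controller can use every small drift and every small covariance in a fixed cone, which is zero, the full cone of covariances or, on a polyhedron, finitely generated. We prove that the stratified Hamilton–Jacobi–Bellman (HJB) system has a smallest and a largest solution. The smallest is the value of the weak formulation. The largest is the value of the strong formulation, in which controls are adapted to a given Brownian motion. The two values can differ, even for a constant control set on the closure of a connected polygonal domain. They coincide exactly when the strong value satisfies a junction inequality, and we determine the networks of segments on which this happens for every cost. The proof rests on a form of Tsirelson's triple point theorem for Itô processes.

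**Keywords.** State constraints, stratified sets, stochastic control, HJB equations, Brownian filtrations.

## 1 Introduction.

Let $\mathcal K\subset\mathbb R^N$ be compact. We study controlled diffusions

$$dX_t=b_t\,dt+\sigma_t\,dW_t,\qquad X_0=x,\qquad X_t\in\mathcal K\quad\forall t\ge0,\tag{1}$$

where the control $u_t=(b_t,\sigma_t\sigma_t^\top)$ belongs to a compact convex set $\mathcal A(X_t)$. Given $\lambda>0$, the cost to be minimized is

$$J(X)=\mathbb E\int_0^\infty e^{-\lambda t}\ell(X_t,u_t)\,dt.\tag{2}$$

The problem has two standard formulations. In the *strong* one, the control is adapted to the filtration of $W$. In the *weak* one, the controller also chooses the filtered probability space. We denote the values by $v^s$ and $v^w$.

Without constraints, and under the usual assumptions, the two values agree and are the unique viscosity solution of the HJB equation [12, 14]. They can agree even when the optimal feedback equation has no strong solution [11]. With constraints, Soner's theory [22] has been extended to diffusions under conditions that allow the state to be pushed into the interior of $\mathcal K$ [10, 19, 20]. A level-set method is developed in [9].

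Pointing conditions are unsuitable when the interior of $\mathcal K$ is empty or pinched, as for networks [1] or double cones. For deterministic problems, Hermosilla and Zidani [17] proposed to use a stratification of $\mathcal K$ instead. Their system consists of a supersolution inequality on $\mathcal K$ and a subsolution inequality on each stratum, the latter involving only tangent controls. See [4] for a broad first-order theory. Tangent controls are the natural ones because a Lipschitz curve is tangent to a manifold at almost every time it spends there. The main obstacle is that trajectories may chatter between strata.

For diffusions, chattering is typical, and tangency fails. Sticky Brownian motion spends positive time at a point, with a nonzero drift there. Walsh's Brownian motion leaves the centre of a symmetric tripod with no drift at all, although no line through the centre lies in the tripod. Second-order equations on networks are accordingly posed with a Kirchhoff-type condition, supplied as part of the data [5, 8]. A state-constrained problem comes with no such condition, so one has to find out what the stratified system describes.

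We answer this question in every codimension, for locally conical sets and under the convexity and controllability assumptions of Section 2.2. The smallest solution of the system is $v^w$ and the largest is $v^s$. Uniqueness therefore holds exactly when the two formulations have the same value. We show that this can fail in elementary planar examples, and we give a necessary and sufficient condition for equality.

The description by two extremal values is analogous to that of Barles, Briani and Chasseigne [3] for deterministic two-domain problems. There, the two values use different controls on the interface. Here they use the same controls and differ only in the filtration.

The underlying obstruction was discovered by Tsirelson [23], who proved that Walsh's process cannot live in a Brownian filtration; see also [6, 13]. Warren [24] proved the analogous result for sticky Brownian motion. We use their coupling method to show that, in a Brownian filtration, every Itô process has the tangency property, and its local time on a stratum is shared equally between two opposite directions.

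Section 2 contains the assumptions and results. Section 3 gives basic properties of the values, and Section 4 studies local times. The main results are proved in Section 5.

## 2 Setting of the problem and main results.

### 2.1 Notation.

We write $\mathbb S^N_+$ for the positive semidefinite matrices and $c$ for constants that may change from line to line. Cones need not be convex. For $u=(b,a)\in\mathbb R^N\times\mathbb S^N_+$, put

$$\mathcal L^u\psi=\langle b,D\psi\rangle+\tfrac12\operatorname{tr}(aD^2\psi).$$

We call $u$ *tangent* at $x$ to a $C^2$ submanifold $\mathcal M$ if $\mathcal L^u\psi(x)=0$ for every $C^2$ function $\psi$ vanishing on $\mathcal M$ near $x$. For $\mathcal M=\{z=0\}$, in coordinates $(y,z)$, this means $b^z=0$ and $a^{zz}=0$.

Filtrations satisfy the usual conditions. An *Itô process* is a continuous semimartingale with finite variation part $\int b_t\,dt$ and bracket $\int a_t\,dt$, whose *characteristics* $u_t=(b_t,a_t)$ are bounded. Fix $d\ge N$. A filtration is *Brownian* if it is generated by a $d$-dimensional Brownian motion $W$. In such a filtration, every Itô process has the form $dX=b\,dt+\sigma\,dW$.

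### 2.2 Stratified systems and hypotheses.

Let $\mathcal D\subset\mathbb S^N_+$ be a closed convex cone, which describes the available noise. Set

$$\mathbb U=\mathbb R^N\times\mathcal D,\qquad \mathcal A(x)=\{u\in\mathbb U:\ g(x,u)\le1\}.$$

**(H₀)** The functions $g,\ell:\mathcal K\times\mathbb U\to\mathbb R$ are continuous, and convex in $u$. Moreover, $g(x,\cdot)$ is positively homogeneous, and positive away from $0$.

Thus $\mathcal A$ has compact graph, and there is $r_0>0$ such that $\mathcal A(x)$ contains every $u\in\mathbb U$ with $|u|\le r_0$.

**(H₁)** The compact set $\mathcal K$ is a finite disjoint union of $C^2$ submanifolds, called strata. For each point $x$ of a stratum $\mathcal M$ of dimension $k$, there are a closed cone $C\subset\mathbb R^{N-k}$ and a $C^2$ diffeomorphism $\Phi$ from a neighbourhood $U$ of $x$ onto a ball $\mathbb B(0,r)$, with $\Phi(x)=0$, such that

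$$\Phi(\mathcal K\cap U)=(\mathbb R^k\times C)\cap\mathbb B(0,r),\qquad \Phi(\mathcal M\cap U)=(\mathbb R^k\times\{0\})\cap\mathbb B(0,r).$$

All other strata meeting $U$ have dimension greater than $k$.

We fix one such *chart* at each point, shrunk so that $\Phi$ is a diffeomorphism near $\overline U$.

**Remark 2.1.** Compact manifolds with corners and truncated double cones satisfy (H₁). So does every *polyhedron*, meaning a finite union of compact convex polytopes of any dimensions. For a polyhedron we take the open simplices of a triangulation as strata, and rigid motions as charts.

**(H₂)** One of the following alternatives holds, and is fixed throughout:

- (i) $\mathcal D=\mathbb S^N_+$ or $\mathcal D=\{0\}$;
- (ii) $\mathcal K$ is a polyhedron and $\mathcal D$ is generated by finitely many matrices.

A *sheet* is an embedded $C^2$ submanifold contained in $\mathcal K$. In case (ii), we also require it to be relatively open in an affine subspace. Strata are sheets.

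An Itô process is *admissible* if $X_t\in\mathcal K$ for all $t$ and $u_t\in\mathcal A(X_t)$ a.e. The value $v^w(x)$ is the infimum of $J$ over all admissible processes starting at $x$. The value $v^s(x)$ is the infimum over those defined in a Brownian filtration.

**Remark 2.2.** A chart transforms $u$ linearly into $(\mathcal L^u\Phi,\,D\Phi\,a\,D\Phi^\top)$. This preserves (H₀) and tangency, and we keep the same symbols for the transformed data. By (H₂), the cone $\mathcal D$ is constant in a chart, and its projection $\mathcal D^z=\{a^{zz}:a\in\mathcal D\}$ is closed. When applying a local change of variables to a process, we extend it to a compactly supported $C^2$ map. It then sends Itô processes to bounded Itô processes.

### 2.3 Main results.

Define

$$H(x,p,Q)=\max_{(b,a)\in\mathcal A(x)}\Big\{-\langle b,p\rangle-\tfrac12\operatorname{tr}(aQ)-\ell(x,(b,a))\Big\}.$$

Let $H_{\mathcal M}$ be the same maximum, restricted to controls tangent to $\mathcal M$ at $x$. The stratified HJB system is

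$$\lambda\varphi+H(x,D\varphi,D^2\varphi)\ge0\quad\text{on }\mathcal K,\tag{3}$$

$$\lambda\varphi+H_{\mathcal M}(x,D\varphi,D^2\varphi)\le0\quad\text{on every sheet }\mathcal M.\tag{4}$$

**Definition 2.1.** Test functions $\psi$ belong to $C^2(\mathbb R^N)$. A *supersolution* is a lower semicontinuous $\varphi:\mathcal K\to\mathbb R$ that satisfies (3), with the derivatives of $\psi$, at every local minimum of $\varphi-\psi$ on $\mathcal K$. A *subsolution* is a continuous $\varphi$ that satisfies (4) in the same way at every local maximum of $\varphi-\psi$ on $\mathcal M$. A *solution* is both.

Using all sheets takes into account that a diffusion can cross a stratum along a line contained in $\mathcal K$.

**Theorem 2.1.** *Assume (H₀), (H₁) and (H₂). Then $v^w$ and $v^s$ are Lipschitz solutions of (3)–(4). Every supersolution is at least $v^w$, and every subsolution is at most $v^s$. In particular, the system has a unique solution if and only if $v^w=v^s$.*

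**Example 2.1.** Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with zero sum, and put $q(x)=\max_j\langle x,e_j\rangle$. For $0\le\omega<\pi/6$, the set

$$\mathcal K_\omega=\{x:\ |x|\cos\omega\le q(x)\le1\}$$

consists of three triangles meeting at the origin. It is a tripod when $\omega=0$. Take $\mathcal K=\mathcal K_\omega$ or $\mathcal K=\mathcal K_\omega\cup\{1\le q\le2\}$. For $\omega>0$, the second set is the closure of a connected open set. With $\kappa>0$, let

$$\mathcal D=\mathbb S^2_+,\qquad \mathcal A=\{|b|\le\kappa,\ \operatorname{tr}a\le1\},\qquad \lambda=1,\qquad \ell=-\min(q,1).$$

We prove in Section 5.4 that

$$v^s(0)\ge-\kappa,\qquad v^w(0)\le-\frac{\tanh\sqrt2}{\sqrt2}<-0.62.\tag{5}$$

The values therefore differ for $\kappa\le1/2$, whatever the dimension $d\ge2$ of the Brownian motion.

To locate the difference in general, define in each chart the cone of *diffusive directions*

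$$C^\sharp=\{z\in C:\ z\otimes z\in\mathcal D^z\}.$$

If $\varphi$ is a subsolution and $z\in C^\sharp$, Lemma 5.1 below shows that

$$\partial_z\varphi=\lim_{t\downarrow0}\frac{\varphi(\cdot,tz)-\varphi(\cdot,0)}t$$

exists as a distribution in $y$. We say that $\varphi$ satisfies the *junction inequality* if the following holds in every chart. Whenever $m\ge0$, $z_1,\dots,z_m\in C^\sharp$, and $u=(b,a)\in\mathbb U$ satisfies $a^{zz}=0$ and $b^z=\sum_jz_j$, we have

$$\lambda\varphi-\langle b^y,D_y\varphi\rangle-\tfrac12\operatorname{tr}(a^{yy}D_y^2\varphi)-\sum_{j=1}^m\partial_{z_j}\varphi-\ell(\cdot,u)\le0\tag{6}$$

in distributions on the part of the stratum $\{z=0\}$ where $g(\cdot,u)<1$. At a vertex, this is an inequality between numbers.

**Theorem 2.2.** *Assume (H₀), (H₁) and (H₂). Then $v^w$ is the only solution of (3)–(4) satisfying the junction inequality. Hence $v^s=v^w$ if and only if $v^s$ satisfies it.*

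**Corollary 2.1.** *Under the same assumptions:*

1. *If every cone $C^\sharp$ is convex, then $v^s=v^w$.*
2. *Suppose that $\mathcal K$ is a polyhedron and that, in some chart, a sum of diffusive directions is parallel to no stratum. Then $v^s\ne v^w$ for some cost $\ell$ satisfying (H₀).*
3. *Suppose that $\mathcal K$ is a finite union of segments. Then $v^s=v^w$ for every such cost if and only if no vertex has two non-collinear diffusive edges.*

**Comments.** Our controllability assumption is stronger than that of [17], and our stratifications are more regular. The theorems above therefore do not cover the discontinuous deterministic values studied there. Example 2.1 shows that, for diffusions, uniqueness can fail even with full control of both drift and covariance.

The gap also affects approximation. The penalized problems of Section 5.3 are posed in the strong formulation, but their values converge to $v^w$. In Example 2.1 with small $\kappa$, they do not approximate the strong constrained problem.

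## 3 Properties of the value functions.

From now on, (H₀)–(H₂) are in force. A statement about $v$ applies to either value, with processes taken in the corresponding formulation. Constant processes are admissible, so $v$ is bounded.

### 3.1 Lipschitz continuity.

A *chain* is a path in $\mathcal K$ made of finitely many arcs whose interiors are one-dimensional sheets.

**Lemma 3.1.** *Any two sufficiently close points $x,x'\in\mathcal K$ are joined by a chain of length at most $c|x-x'|$. Consequently, $v$ and all subsolutions are Lipschitz.*

*Proof.* By compactness, it suffices to prove the first assertion near each point. We use descending induction on the dimension $k$ of its stratum.

In the chart, the compact set $\{0\}\times\{z\in C:|z|=r/2\}$ lies in strata of larger dimension. Hence, for some small $\vartheta>0$, points $(0,z)$ and $(0,z')$ with $|z|=r/2$ and $|z-z'|\le\vartheta|z|$ are joined in $\mathbb B(0,3r/4)$ by a chain of length at most $c|z-z'|$. By dilation, the same holds for $|z|\le r/2$. If $|z'|\le|z|$ and $|z-z'|>\vartheta|z|$, use the two segments through the origin. For general points $(y,z)$ and $(y',z')$ near $0$, translate such a chain by $y$ and add the segment from $(y,z')$ to $(y',z')$.

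One can follow a chain from $x$ to $x'$ at speed $r_0$ and then use any process admissible from $x'$. This gives $v(x)\le v(x')+c|x-x'|$.

Finally, let $\gamma$ parametrize a one-dimensional sheet by arclength. The controls $(\pm r_0\gamma',0)$ are tangent to it. A subsolution thus satisfies $|(\varphi\circ\gamma)'|\le c$ in the viscosity sense, with $c$ independent of the sheet. It is therefore $c$-Lipschitz along chains. ∎

### 3.2 Dynamic programming and consequences.

**Proposition 3.1.** *If $X$ is admissible, $X_0=x$ and $t>0$, then*

$$v(x)\le\mathbb E\Big[\int_0^te^{-\lambda s}\ell(X_s,u_s)\,ds+e^{-\lambda t}v(X_t)\Big].\tag{7}$$

*Proof.* Fix $\delta>0$. By Lemma 3.1, there is a finite set $F\subset\mathcal K$ that can be reached from every point by an $r_0$-Lipschitz path $[0,\delta]\to\mathcal K$. These paths form a compact set, so one of them can be chosen as a Borel function of its initial point.

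Follow $X$ until time $t$, then the chosen path, and then a $\delta$-optimal process from the point reached in $F$. In the strong formulation, construct the last process from the increments of $W$ after $t+\delta$. In the weak formulation, use an independent product extension. The cost exceeds the right side of (7) by at most $c\delta$. ∎

**Definition 3.1.** A continuous function $\varphi$ is *increasing* for a formulation if

$$\varphi(X_t)+\int_0^t\big(\ell(X_s,u_s)-\lambda\varphi(X_s)\big)\,ds$$

is a submartingale for every admissible process of that formulation.

In this case, $e^{-\lambda t}\varphi(X_t)+\int_0^te^{-\lambda s}\ell\,ds$ is a bounded submartingale. For $X_0=x$ and every bounded stopping time $\theta$, it follows that

$$\varphi(x)\le\mathbb E\Big[\int_0^\theta e^{-\lambda t}\ell\,dt+e^{-\lambda\theta}\varphi(X_\theta)\Big]\le J(X).\tag{8}$$

In particular, $\varphi\le v$.

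## 4 Local times and Brownian filtrations.

This section is independent of the control problem. Time ranges over a bounded interval, and $dS\le dS'$ means that $S'-S$ is nondecreasing.

### 4.1 Background in stochastic calculus.

Let $R$ be a real continuous semimartingale. The occupation formula and Tanaka's formula [21, Chapter VI] give

$$\mathbf 1_{\{R=0\}}\,d\langle R\rangle=0,\qquad\text{and}\qquad \mathbf 1_{\{R=0\}}\,dR\ge0\ \text{ if }R\ge0.\tag{9}$$

These facts also apply on stochastic intervals. If $R\ge0$ only while a continuous semimartingale $X$ lies in an open set $O$, the second conclusion still holds on $\{X\in O\}$. To see this, apply (9) to $\chi(X)R$, where $\chi\ge0$ is smooth and supported in $O$.

Let $\mathcal S$ be the class of bounded continuous semimartingales whose bracket has bounded density and whose finite variation part has integrable variation. Let $\mathcal H$ be the space of functions on $\mathbb R^n$ that are positively homogeneous of degree one and smooth away from $0$.

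If $Z\in\mathcal S$ and $h\in\mathcal H$, then $h(Z)\in\mathcal S$. Indeed, $h+c|\cdot|$ is convex for large $c$, so it suffices to consider convex $h$. By mollification, $h(Z)$ then becomes a submartingale after adding a multiple of the total variation of the finite variation part of $Z$. The Doob–Meyer decomposition gives the required integrability. The bracket is given by Itô's formula on $\{Z\ne0\}$, and it vanishes on $\{Z=0\}$.

### 4.2 Directions of departure.

The next lemma plays the role of the Freidlin–Sheu formula for diffusions on graphs [16].

**Lemma 4.1.** *Let $Z\in\mathcal S$ take values in $\mathbb R^n$, and put $d\Lambda=\mathbf 1_{\{Z=0\}}\,d|Z|$. There is a predictable family of probability measures $\pi_t$ on the unit sphere such that*

$$\mathbf 1_{\{Z=0\}}\,dh(Z)=\pi_t(h)\,d\Lambda_t\qquad\forall h\in\mathcal H.\tag{10}$$

*Suppose that, on a stochastic interval $I$, the process $Z$ lies in a closed cone $C$ and its covariance $a_t$ lies in a closed cone $\mathcal D'\subset\mathbb S^n_+$. Then $\pi_t$ is carried by $\{e\in C:e\otimes e\in\mathcal D'\}$ for $d\Lambda$-a.e. $t\in I$.*

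*Proof.* Let $\|h\|$ be the maximum of $|h|$ on the sphere. Apply (9) to $\|h\||Z|\pm h(Z)$. The left side of (10) then has a predictable density with respect to $d\Lambda$, bounded by $\|h\|$. This density is linear in $h$, nonnegative for $h\ge0$, and equal to $1$ for $h=|\cdot|$. Restricting to a countable dense rational subspace and applying the Riesz theorem gives $\pi$.

If $h$ vanishes on $C$, then $h(Z)=0$ on $I$. Thus $\pi_t$ is carried by $C$ there.

Now let $e_0$ be a unit vector with $e_0\otimes e_0\notin\mathcal D'$. By compactness, there are $c>0$ and an open conical neighbourhood $O\subset\mathbb R^n\setminus\{0\}$ of $e_0$ such that

$$\operatorname{tr}a-\langle ae,e\rangle\ge c\operatorname{tr}a\qquad\forall a\in\mathcal D',\ e\in O,\ |e|=1.$$

For $e=z/|z|$, the left side equals $|z|\operatorname{tr}(aD^2|z|)$. Since $|Z|$ is a semimartingale, its second-order Itô term on $\{Z\neq0\}$ is integrable in time. Hence

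$$\int_I\mathbf 1_{\{Z\in O\}}\frac{\operatorname{tr}a_t}{|Z_t|}\,dt<\infty\quad\text{a.s.}$$

Let $h\in\mathcal H$ vanish outside $O$. Put $h_\delta(z)=h(z)\chi(|z|/\delta)$, where $\chi$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. Uniformly in $\delta$, we have $|Dh_\delta|\le c$ and $|D^2h_\delta|\le c\mathbf 1_O/|z|$. Dominated convergence in Itô's formula for $h_\delta(Z)$ gives $dh(Z)=\mathbf 1_{\{Z\ne0\}}\,dh(Z)$ on $I$. Thus $\pi_t(O)=0$ for $d\Lambda$-a.e. $t\in I$. A countable covering finishes the proof. ∎

If $Z$ is an Itô process with drift $b$, linear functions in (10) give

$$\bar\pi_t\,d\Lambda_t=\mathbf 1_{\{Z_t=0\}}\,b_t\,dt,\qquad\text{where }\bar\pi_t=\int e\,\pi_t(de).\tag{11}$$

### 4.3 The Brownian case.

We use Tsirelson's coupling [23]. Let the filtration be generated by $W$, and let $\widetilde W$ be an independent copy. For $0<\rho<1$, set

$$W'=\rho W+\sqrt{1-\rho^2}\,\widetilde W.$$

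If $\xi$ is a functional of $W$, let $\xi'$ be the same functional of $W'$. The pair $(W,W')$ is exchangeable. Moreover,

$$\mathbb E|\xi-\xi'|\to0\quad\text{as }\rho\to1,\qquad\forall\xi\in L^1,\tag{12}$$

by approximation with bounded continuous functionals.

**Lemma 4.2.** *Let $R\in\mathcal S$ be nonnegative, with*

$$dR=\alpha\,dt+\sigma\cdot dW+dL,\qquad dL=\mathbf 1_{\{R=0\}}\,dR.$$

*For every bounded predictable $f\ge0$,*

$$\liminf_{\rho\to1}\mathbb E\int f\,\mathbf 1_{\{R'>0\}}\,dL\ \ge\ \frac12\,\mathbb E\int f\,dL.\tag{13}$$

*Proof.* Work in the filtration of $(W,\widetilde W)$. The covariance of $(R,R')$ belongs to the cone $\{a_{12}^2\le\rho^2a_{11}a_{22}\}$. By Lemma 4.1, the measures $\pi_t$ associated with this pair are carried by $(1,0)$ and $(0,1)$.

Choose $h\in\mathcal H$ with $h(z)\ge z_1\wedge z_2$, and with arbitrarily small values at these two points. Applying (9) to $R\wedge R'$ and to $h(R,R')-R\wedge R'$ yields

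$$\mathbf 1_{\{R=R'=0\}}\,d(R\wedge R')=0.$$

Tanaka's formula therefore gives

$$d(R\wedge R')\le\mathbf 1_{\{R+R'>0\}}\big(\mathbf 1_{\{R\le R'\}}\,dR+\mathbf 1_{\{R>R'\}}\,dR'\big).$$

First take $f=\mathbf 1_B\mathbf 1_{(t_1,t_2]}$, with $B$ determined by $W$ up to time $t_1$. Since $\alpha=0$ a.e. on $\{R=0\}$, we obtain

$$\begin{aligned}\mathbb E\int f\,d(R\wedge R')\le{}&\mathbb E\int f\alpha\,dt+\mathbb E\int|\alpha-\alpha'|\,dt\\&+\mathbb E\int f\mathbf 1_{\{R'>0\}}\,dL+\mathbb E\int f\mathbf 1_{\{R>0\}}\,dL'.\end{aligned}$$

By (12), the left side tends to $\mathbb E\int f\alpha\,dt+\mathbb E\int f\,dL$, and the second term on the right tends to zero. By exchangeability, the last term equals $\mathbb E\int f'\mathbf 1_{\{R'>0\}}\,dL$. It differs from the preceding term by $o(1)$, because $\mathbf 1_B'\to\mathbf 1_B$ in probability and $L$ is integrable.

This proves (13) for such $f$, and hence for nonnegative simple predictable processes. Both integrals in (13) are continuous in $f$ for the norm $\mathbb E\int|f|\,dL$, uniformly in $\rho$. The general case follows by density. ∎

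**Proposition 4.1.** *Let $Z$ be a bounded Itô process in a Brownian filtration. Then its drift vanishes a.e. on $\{Z=0\}$. Moreover, for $d\Lambda$-a.e. $t$, there is a unit vector $e$ such that*

$$\pi_t=\tfrac12(\delta_e+\delta_{-e}).$$

*Proof.* For every nonnegative $h\in\mathcal H$, Itô's formula on $\{Z\ne0\}$ shows that Lemma 4.2 applies to $R=h(Z)$.

First take $R=|Z|$, so that $L=\Lambda$. Lebesgue decomposition on the predictable $\sigma$-field gives $d\Lambda=l\,dt+\mathbf 1_E\,d\Lambda$, where $E$ is predictable and $\mathbb P\otimes dt$-null. Use (13) with $f=\mathbf 1_{E^c}$. By (12) and dominated convergence,

$$\frac12\,\mathbb E\int l\,dt\le\lim_{\rho\to1}\mathbb E\int\mathbf 1_{\{Z'\ne0\}}\,l\,dt=\mathbb E\int\mathbf 1_{\{Z\ne0\}}\,l\,dt=0.$$

Thus $d\Lambda$ is singular with respect to $dt$, and both sides of (11) vanish.

Next let $h_1,h_2,h_3\in\mathcal H$ be nonnegative, with disjoint supports on the sphere. Set $d\mu=\min_j\pi_t(h_j)\,d\Lambda$. If $L_j$ is associated with $h_j(Z)$ as in Lemma 4.2, then $d\mu\le dL_j$. Hence $d\mu=f_j\,dL_j$ for a predictable $f_j\in[0,1]$. At any time, at most one of the $h_j(Z')$ is positive. Consequently,

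$$\mathbb E\int d\mu\ \ge\ \liminf_{\rho\to1}\sum_{j=1}^3\mathbb E\int\mathbf 1_{\{h_j(Z')>0\}}\,d\mu\ \ge\ \frac32\,\mathbb E\int d\mu,$$

so $\mu=0$. Using a countable family of triples, we conclude that the support of $\pi_t$ has at most two points, $d\Lambda$-a.e. Its mean is zero, so these points are opposite and have equal weights. ∎

## 5 Proof of the main results.

We first derive the subsolution inequalities from (7). We then show that these inequalities imply the increasing property, which is the main step. Supersolutions are treated last.

We use the following standard fact [18]. If $u=(b,a)$ is constant with $a\ge0$, and $f$ is continuous, then a continuous viscosity subsolution of $-\mathcal L^u\varphi\le f$ satisfies this inequality in distributions. In particular, every subsolution satisfies (6) for $m=0$.

### 5.1 The subsolution inequalities.

**Lemma 5.1.** *Let $\varphi$ be a subsolution. In every chart, $\partial_z\varphi$ exists for $z\in C^\sharp$, and*

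$$\partial_z\varphi+\partial_{-z}\varphi\ge0\qquad\text{if }\pm z\in C^\sharp.\tag{14}$$

*If $C^\sharp$ is convex, then $z\mapsto\partial_z\varphi$ is subadditive on $C^\sharp$.*

*Proof.* Fix a smooth compactly supported $\zeta(y)\ge0$, and put $F(z)=\int\varphi(y,z)\zeta(y)\,dy$ for small $z\in C$. Consider an open segment $s\mapsto z_0+se$ in $C$, near $0$, such that $e\otimes e=a^{zz}$ for some $a\in\mathcal D$.

The range of $a$ lies in $\mathbb R^k\times\mathbb Re$. A small multiple of $(0,a)$ is therefore an available control, tangent to the sheet with coordinates $(y,s)$. By (4), we have $\operatorname{tr}(aD^2\varphi)\ge-c$ in distributions on that sheet. Integrate against $\zeta$. The terms containing a $y$-derivative become bounded, because $\varphi$ is Lipschitz. Thus $F$ is semiconvex along the segment. Segments issuing from $0$ give the existence of $\partial_z\varphi$, and segments through $0$ give (14).

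Suppose that $C^\sharp$ is convex. If $\mathcal D=\mathbb S^N_+$, then $C^\sharp=C$, and the semiconvexity constant is uniform over all segments. The directional derivative of $F$ at $0$ is then sublinear.

Otherwise, $\mathcal D^z$ is finitely generated. Rank-one matrices span extreme rays of the positive semidefinite cone, so $C^\sharp$ lies in finitely many lines. By convexity it lies in a single line, and (14) applies. ∎

**Proposition 5.1.** *Both values are subsolutions and satisfy (6) for $m\le1$. The weak value satisfies (6) for every $m$.*

*Proof.* Let $u=(b,a)$ be tangent to a sheet $\mathcal M$ at $x$, with $g(x,u)<1$. In case (i) of (H₂), flatten $\mathcal M$ near $x$. In case (ii), it is already flat. Choose $\sigma$ with $\sigma\sigma^\top=a$. The process $x+bt+\sigma W_t$, stopped on leaving a small ball, is admissible and stays in $\mathcal M$.

If $v-\psi$ has a local maximum on $\mathcal M$ at $x$, then (7) and Itô's formula give, as $t\downarrow0$,

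$$\lambda v(x)-\mathcal L^u\psi(x)-\ell(x,u)\le0.$$

Controls with $g(x,u)=1$ are treated by scaling and continuity. This proves (4).

Now fix $u$ and $z_j$ as in (6). After discarding zeros and merging vectors on the same ray, write $z_j=\beta_je_j$, with $\beta_j>0$ and distinct unit vectors $e_j$. We construct an Itô process $(Y,Z)$, starting at $0$, with two properties:

- $Z=\sum_jR^je_j$, where the $R^j$ are nonnegative and at most one is nonzero at a time.
- Outside a set of times whose expected measure in $[0,t]$ is $o(t)$, the characteristics equal $u$ and $R^j$ has drift $\beta_j$. On the exceptional set, each $R^j$ has zero drift, and the characteristics lie in $\mathbb U$ and are as small as we wish.

For $m\le1$, take $(Y,Z)_t=bt+\sigma W_t$. This process is available in both formulations.

For $m\ge2$, put $\beta=\sum_j\beta_j$ and take Walsh's Brownian motion with weights $\beta_j/\beta$ [7]. Its distances along the rays satisfy

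$$\widehat R^j=\widehat N^j+\frac{\beta_j}{\beta}\widehat L,\qquad d\langle\widehat N^j\rangle=\mathbf 1_{\{\widehat R^j>0\}}\,ds.$$

Here the $\widehat N^j$ are orthogonal martingales, and $\widehat L$ is the local time of the reflecting Brownian motion $\sum_j\widehat R^j$. For small $\delta>0$, let $\tau$ be the inverse of $s\mapsto s/\delta+\widehat L_s/\beta$, and put $R^j=\widehat R^j_\tau$. Then

$$dR^j=\beta_j\mathbf 1_{\{Z=0\}}\,dt+dN^j,\qquad d\langle N^j\rangle=\delta\,\mathbf 1_{\{R^j>0\}}\,dt.$$

The time spent in $\{Z\ne0\}$ before $t$ is $\tau(t)/\delta\le t$. Its expectation is $o(t)$, because $\widehat L_s/s\to\infty$ a.s. as $s\downarrow0$.

Choose $a_j\in\mathcal D$ with $a_j^{zz}=e_j\otimes e_j$, and write

$$a_j=(w_j,e_j)\otimes(w_j,e_j)+(A_j\oplus0),\qquad A_j\ge0.$$

With an independent Brownian motion $B$, define

$$dY=\mathbf 1_{\{Z=0\}}\big(b^y\,dt+(a^{yy})^{1/2}dB\big)+\sum_j\big(w_j\,dN^j+\mathbf 1_{\{R^j>0\}}(\delta A_j)^{1/2}dB\big).$$

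The characteristics of $(Y,Z)$ are $u$ on $\{Z=0\}$ and $(0,\delta a_j)$ on $\{R^j>0\}$. This completes the construction.

Let $\zeta\ge0$ be smooth, with compact support in $\{g((\cdot,0),u)<1\}$. Set

$$V(y,z)=\int v(y'+y,z)\zeta(y')\,dy'.$$

The quotients $(V(y,te_j)-V(y,0))/t$ are Lipschitz in $y$, uniformly in $t$. Thus, for $\eta>0$,

$$V(Y,Z)\le V(Y,0)+\sum_j\big(\partial_{e_j}V(0,0)+\eta\big)R^j$$

while $(Y,Z)$ remains in a sufficiently small ball. Stop the process on leaving this ball. Its translates by $(y',0)$, for $y'\in\operatorname{supp}\zeta$, are then admissible.

Apply (7) to these translates and integrate against $\zeta$. Use the last inequality, Itô's formula for $V(Y,0)$, and $\mathbb ER^j_t=\beta_jt+o(t)$. Dividing by $t$, and letting $t$ and then $\eta$ tend to zero, gives (6) tested against $\zeta$. ∎

### 5.2 The increasing principle.

**Proposition 5.2.** *Every subsolution $\varphi$ is increasing for the strong formulation. If it satisfies the junction inequality, it is also increasing for the weak formulation.*

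Induction on strata and tangential mollification are familiar from the first-order theory [4]. Here we must also determine the sign of the local time term on each stratum.

*Proof.* We treat both cases together. In the first, all filtrations are Brownian.

**Step 1: localization.** Let $X$ be an $\mathbb R^N$-valued Itô process, and let $\theta\le\theta'$ be bounded stopping times. We call $(X,\theta,\theta')$ a *piece in* $V\subset\mathcal K$ if, on $\{\theta<\theta'\}$, we have $X_t\in V$ throughout $[\theta,\theta']$ and $u_t\in\mathcal A(X_t)$ a.e. there. We call $V$ *good* if every piece in $V$ satisfies

$$\mathbb E\Big[\varphi(X_{\theta'})-\varphi(X_\theta)+\int_\theta^{\theta'}(\ell-\lambda\varphi)\,dt\,;\ \theta<\theta'\Big]\ge0.\tag{15}$$

Applied to sub-pieces, (15) gives the submartingale property on $[\theta,\theta']$.

A union $V$ of relatively open good sets is good. Indeed, take a countable locally finite cover of $V$ by balls of $\mathcal K$ whose closed doubles each lie in a good set. Cut a piece by repeatedly selecting the first ball containing its current position and running until it exits the double. Each path meets finitely many of the balls, so it is cut finitely often. Summation and dominated convergence give (15).

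We argue by descending induction on $k$. Assume that the relatively open union of the strata of dimension greater than $k$ is good; for $k=N$ it is empty. It suffices to find a good neighbourhood of each point of a $k$-dimensional stratum.

Work in the chart at such a point, and fix a piece $X=(Y,Z)$ in $\mathcal K\cap\mathbb B(0,r/2)$. All statements below concern its time interval. Let $\Lambda$ and $\pi$ be associated with $Z$. By Lemma 4.1, $\pi_t$ is carried by $C^\sharp$. If $C=\{0\}$, the terms involving $\Lambda$ are absent.

**Step 2: tangential regularization.** Let $\zeta_\varepsilon$ be a standard mollifier on $\mathbb R^k$, with $\varepsilon$ small, and put

$$\varphi_\varepsilon(y,z)=\int\varphi(y+y',z)\zeta_\varepsilon(y')\,dy'.$$

For $k=0$, set $\varphi_\varepsilon=\varphi$.

Each small translate $(Y+y',Z)$ becomes a piece after time is slowed down by a fixed factor. This operation preserves Brownian filtrations. By the induction hypothesis, $\varphi(Y+y',Z)+c_0t$ is a submartingale on every closed stochastic interval where $Z\ne0$, with $c_0$ independent of $y'$. Averaging gives

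$$\varphi_\varepsilon(X_t)+c_0t\ \text{ is a submartingale on every such interval.}\tag{16}$$

For $z\in C$, define

$$p_\varepsilon(y,z)=\liminf_{t\downarrow0}\frac{\varphi_\varepsilon(y,tz)-\varphi_\varepsilon(y,0)}t.$$

For fixed $\varepsilon$ and $|z|=1$, these quotients are Lipschitz in $(y,z)$, uniformly in $t$. Thus $p_\varepsilon$ is continuous. For $z\in C^\sharp$, it is the mollification of $\partial_z\varphi$.

Fix $\eta>0$. We claim that, for all sufficiently small $\varepsilon$,

$$\langle b^y,D_y\varphi_\varepsilon\rangle+\tfrac12\operatorname{tr}(a^{yy}D_y^2\varphi_\varepsilon)+\sum_{j=1}^mp_\varepsilon(y,z_j)\ \ge\ \lambda\varphi-\ell(\cdot,u)-\eta\tag{17}$$

at every point $(y,0)$ with $|y|\le r/2$. Here $u\in\mathcal A(y,0)$ and the $z_j$ are as in (6). In the strong case we assert this only for $m=0$.

To prove the claim, choose $\vartheta<1$ close to $1$. For small $\varepsilon$, uniformly in $y$ and $u$, we have $g(\cdot,\vartheta u)<1$ within distance $\varepsilon$ of $(y,0)$. Test (6) for $(\vartheta u,\vartheta z_j)$ against the mollifier, and divide by $\vartheta$. Uniform continuity of $\varphi$ and $\ell$ gives (17). The error does not depend on the $z_j$.

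**Step 3: the local time term.** Put $G=\varphi_\varepsilon(Y,Z)-\varphi_\varepsilon(Y,0)$. If $c_1$ is a Lipschitz constant of $\varphi$, then $|G|\le c_1|Z|$.

We first check that $G$ is a semimartingale. The process $R=G+c_1|Z|$ is nonnegative and vanishes on $\{Z=0\}$. By (16), Itô's formula for $\varphi_\varepsilon(Y,0)$ and convexity of the norm, there is $c_\varepsilon\ge0$ such that $R+c_\varepsilon t$ is a submartingale on intervals where $Z\ne0$.

Cut time at the successive passages of $R$ between $\delta/2$ and $\delta$. On each resulting interval, either $Z\neq0$ or $\max(R,\delta)$ is constant. Hence $\max(R,\delta)+c_\varepsilon t$ is a submartingale on the whole piece. Letting $\delta\downarrow0$ shows that $R$, and therefore $G$, is a semimartingale.

By (9), applied to $c_1|Z|\pm G$, we can write $\mathbf 1_{\{Z=0\}}\,dG=\gamma_t\,d\Lambda_t$. Suppose that $h\in\mathcal H$ satisfies $h<p_\varepsilon(y_0,\cdot)$ on the unit vectors of $C$. Compactness and equicontinuity of the difference quotients imply that $G\ge h(Z)$ while $X$ is near $(y_0,0)$. The local form of (9) gives $\gamma_t\ge\pi_t(h)$ there, $d\Lambda$-a.e. Using countably many such functions and neighbourhoods, we obtain

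$$\mathbf 1_{\{Z=0\}}\,dG\ \ge\ P_t\,d\Lambda_t,\qquad P_t=\int p_\varepsilon(Y_t,e)\,\pi_t(de).\tag{18}$$

**Step 4: the drift on the stratum.** Let $A^\varepsilon$ be the finite variation part of $\varphi_\varepsilon(X)$. By (18), on $\{Z=0\}$,

$$dA^\varepsilon\ge\Big(\langle b^y,D_y\varphi_\varepsilon\rangle+\tfrac12\operatorname{tr}(a^{yy}D_y^2\varphi_\varepsilon)\Big)dt+P_t\,d\Lambda_t.$$

Also, $a^{zz}=0$ a.e. on this set, by (9). We claim that

$$dA^\varepsilon\ge(\lambda\varphi-\ell-\eta)\,dt\qquad\text{on }\{Z=0\}.\tag{19}$$

*Case 1: the filtration is Brownian.* By Proposition 4.1, $b^z=0$ a.e. on $\{Z=0\}$, so (17) applies with $m=0$. The same proposition and (14) give $P_t\ge0$, $d\Lambda$-a.e. This proves (19).

*Case 2: the junction inequality holds.* Write $d\Lambda=l\,dt+d\Lambda^{\rm sing}$. By (11), $b^z=l\bar\pi$ a.e. on $\{Z=0\}$, while $\bar\pi=0$ a.e. for $d\Lambda^{\rm sing}$.

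By Carathéodory's theorem, $(\bar\pi_t,P_t)$ is a finite convex combination of points $(e,p_\varepsilon(Y_t,e))$ with $e\in C^\sharp$. Since $p_\varepsilon$ is homogeneous in $z$, (17) gives the required bound for the absolutely continuous part. When $\bar\pi_t=0$, use (17) with $u=0$ and with the vectors of this combination multiplied by an arbitrarily large factor. This gives $P_t\ge0$, so the singular part is nonnegative. Again (19) follows.

**Step 5: conclusion.** The set $\{Z\ne0\}$ is a countable union of closed stochastic intervals. Thus (16) implies $dA^\varepsilon\ge-c_0\,dt$ there. Together with (19), this shows that

$$\varphi_\varepsilon(X_t)+\int_\theta^t\Big[(\ell-\lambda\varphi+\eta)\mathbf 1_{\{Z=0\}}+c_0\mathbf 1_{\{Z\ne0\}}\Big]ds$$

is a bounded submartingale. Let $\varepsilon\to0$ and then $\eta\to0$. We find that $\varphi(X)$ is a semimartingale, whose finite variation part dominates $(\lambda\varphi-\ell)\,dt$ on $\{Z=0\}$. The induction hypothesis gives the same bound on $\{Z\ne0\}$. Hence (15) holds, and the induction is complete. ∎

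### 5.3 Supersolutions.

**Proposition 5.3.** *Both values are supersolutions. Every supersolution $\varphi$ satisfies $\varphi\ge v^w$.*

*Proof.* By Propositions 5.1 and 5.2, each value is increasing for its own formulation. Thus (8) holds with $\varphi=v$.

Suppose that (3) fails for $v$ at $x$, with a test function satisfying $\psi(x)=v(x)$. Subtract $|\cdot-x|^4$ from $\psi$. Since $\mathcal A$ has compact graph, there are $\delta>0$ and a small closed ball of $\mathcal K$ around $x$ on which

$$v\ge\psi,\qquad \mathcal L^u\psi+\ell(\cdot,u)-\lambda\psi\ge\delta\quad\forall u\in\mathcal A(\cdot),$$

and such that $v\ge\psi+\delta$ on the bounding sphere. For an admissible process starting at $x$, let $\theta$ be the minimum of $1$ and the hitting time of this sphere. By (8) and Itô's formula, $J(X)\ge v(x)+\delta e^{-\lambda}$. This contradicts the definition of $v$.

For the second assertion we use smooth approximate subsolutions, in the spirit of [15]. Let $\Gamma$ be the graph of $\mathcal A$. Let $V_n$ be the value of the unconstrained strong problem on $\mathbb R^N$ with controls $(\xi_t,u_t)\in\Gamma$, characteristics $u_t$, and running cost

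$$\ell(\xi_t,u_t)+n\min(|X_t-\xi_t|,1).$$

The function $V_n$ is bounded and Lipschitz, and satisfies the classical dynamic programming principle [14].

Let $\chi$ be a mollification of $V_n$ at scale $\delta$. For $(x,u)\in\Gamma$, use the constant control $(x,u)$ from all initial points within distance $\delta$ of $x$, and average the dynamic programming inequalities. Letting time tend to zero gives

$$\lambda\chi(x)-\mathcal L^u\chi(x)-\ell(x,u)\le n\delta.$$

Applying (3) at a minimum of $\varphi-\chi$ on $\mathcal K$ yields $\chi\le\varphi+n\delta/\lambda$ on $\mathcal K$. Hence $V_n\le\varphi$ there.

Fix $x\in\mathcal K$ and choose $1/n$-optimal controls $(\xi^n,u^n)$, with trajectories $X^n$. The preceding bound implies

$$\mathbb E\int_0^\infty e^{-\lambda t}\min(|X^n_t-\xi^n_t|,1)\,dt\to0.\tag{20}$$

Put $U^n=\int_0^\cdot u^n\,dt$ and $Q^n=\int_0^\cdot\ell(\xi^n,u^n)\,dt$. The laws of $(X^n,U^n,Q^n)$ are tight. After extraction and a change of probability space, these processes converge locally uniformly a.s. to a triple $(X,U,Q)$.

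The multifunction

$$F(\xi)=\{(u,s):\ u\in\mathcal A(\xi),\ \ell(\xi,u)\le s\le\max_\Gamma\ell\}$$

has convex values and compact graph. By (20), the distance from $(X^n,\dot U^n,\dot Q^n)$ to this graph tends to zero a.e., along a further subsequence. Thus $X$ stays in $\mathcal K$, and the convergence theorem [2, Theorem 1.4.1] gives $(\dot U,\dot Q)\in F(X)$ a.e.

The martingale identities defining the characteristics pass to the limit by uniform integrability. Therefore $X$ is admissible, with characteristics $\dot U$, in the filtration of $(X,U,Q)$. Finally,

$$v^w(x)\le J(X)\le\mathbb E\int_0^\infty e^{-\lambda t}\,dQ_t=\lim_nV_n(x)\le\varphi(x).\qquad∎$$

Taking $\varphi=v^w$ also proves that $V_n\to v^w$ on $\mathcal K$.

### 5.4 Conclusion.

*Proof of Theorems 2.1 and 2.2.* By Lemma 3.1 and Propositions 5.1 and 5.3, both values are Lipschitz solutions, and $v^w$ is the smallest supersolution. By Proposition 5.2 and (8), every subsolution is at most $v^s$.

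The weak value satisfies the junction inequality, by Proposition 5.1. Any solution satisfying it is at most $v^w$ by Proposition 5.2 and (8), and at least $v^w$ by Proposition 5.3. ∎

*Proof of Corollary 2.1.* If $C^\sharp$ is convex, Lemma 5.1 reduces (6) to the case $m\le1$. The strong value satisfies this case by Proposition 5.1. This proves assertion 1.

For assertion 2, normalize the given sum to a unit vector $e$, and put

$$\ell(x,(b,a))=|b|-(1+\eta)\langle b,e\rangle.$$

For small $\eta>0$, this cost is nonnegative whenever $b$ is parallel to a stratum. For an admissible process in a Brownian filtration, apply Proposition 4.1 to its component normal to the affine hull of each stratum. Its drift is a.e. parallel to the stratum it occupies. Since constant processes have zero cost, $v^s=0$. But the zero function violates (6) for $u=(te,0)$ and small $t>0$. Hence $v^w\ne v^s$.

For a union of segments, $C=\{0\}$ along the edges, and $C^\sharp$ lies in finitely many rays at each vertex. If $C^\sharp$ lies in a line, it is convex. Otherwise, two of its rays span a planar sector, which contains a vector parallel to no edge. Assertions 1 and 2 now give assertion 3. ∎

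*Proof of (5).* We check that $\varphi=\ell-\kappa$ is a subsolution. Near any point of $\mathcal K\setminus\{0\}$, it is the restriction of a convex function with Lipschitz constant at most $1$. It therefore has a touching affine minorant, with slope $|p|\le1$. If $\varphi-\psi$ has a local maximum there on a sheet, every tangent control satisfies

$$\mathcal L^u\psi\ge\langle b,p\rangle\ge-\kappa.$$

This is (4).

Since $\omega<\pi/6$, the cone of $\mathcal K$ at the origin contains no two opposite directions. No sheet of positive dimension passes through the origin, so (4) reduces there to $\varphi(0)\le\ell(0)$, which holds. Theorem 2.1 gives $v^s(0)\ge-\kappa$.

Now take Walsh's Brownian motion with equal weights on the segments $[0,e_j]$, stopped at their outer endpoints. It is a planar martingale, because $e_1+e_2+e_3=0$. It is therefore admissible. Its distance to the origin is a reflecting Brownian motion absorbed at $1$. Its cost is thus $-w(0)$, where

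$$w(s)-\tfrac12w''(s)=s,\qquad w'(0)=0,\qquad w(1)=1.$$

The solution is

$$w(s)=s+\frac{\sinh(\sqrt2(1-s))}{\sqrt2\cosh\sqrt2},$$

which gives the second inequality in (5). ∎
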